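# Unknown but not Unlearnable: Approximating the Best Learning Policy in Dynamic Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization that spreads a message through a series of small interventions seldom knows the parameters of the influence process, but it can learn about them from its participants. We study how well such a campaign can be planned when the benchmark is the best of *all* adaptive policies, including those that learn. In our model, edges are independent given one of finitely many listed parameter settings, feedback concerns only the edges leaving participants, and influence is counted at a deadline. Invitees attend with probability at least $\gamma$, which is either known or common to all nodes.

Let $D$ be the number of unknown parameters in the distribution of the edge feedback. For $D=0$, which covers the models behind the HEAL and DOSIM planners, we prove that dynamic greedy is a $1/17$-approximation. For every fixed $D$ and $\gamma$, we give a polynomial time constant-factor approximation to the best Bayesian policy and to the best minimax policy. When $\gamma$ and the number of informative edges per node are constant, we obtain ratio $2^{-O(D)}$ in time polynomial in $D$ as well. Under Gap-ETH, no polynomial time algorithm achieves $2^{-o(D)}$.

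**Keywords:** Dynamic influence maximization, robust optimization, Bayesian learning

## 1. INTRODUCTION

Peer-led health campaigns train a few members of a community at a time and rely on them to reach the rest. Wilder, Yadav, Immorlica, Rice and Tambe [27], motivated by HIV prevention among homeless youth, identified three obstacles to planning such a campaign. The parameters of the influence process are unknown, information arrives between interventions, and invitees may fail to appear. Their algorithm DOSIM treats the problem as a game against an adversary who picks the parameters. For a single intervention, they proved that it approximates the minimax strategy within $1-1/e$, up to a small additive error. For a sequence of interventions, which is the intended application, they had to rely on a heuristic oracle. Two difficulties stand in the way of a guarantee.

First, the objective is not adaptive submodular, even when the parameters are known [28]. Constant ratios have since been proved for cascades that run to completion [23, 8], but those proofs do not allow a deadline. Under a deadline, a late interview can reveal an edge that only an early seed had time to use.

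Second, interviews can teach the influencer the parameters. Asking one person about her strong ties says something about every strong tie in the network. The best policy may therefore invite someone who influences nobody, and it can gain a polynomial factor by doing so. An approximation algorithm must compete with this policy within a single campaign.

**Overview of our approach:** We address both difficulties for the model of Sections 2 and 3. In it, the candidate parameter settings form an explicit list, and attendance probabilities are at least $\gamma$ and are either known or common to all nodes. The key quantity is the *feedback dimension* $D$, the number of unknown parameters in the distribution of the edge reports. Each guarantee below holds for both the Bayesian and the minimax objective.

1. For $D=0$, dynamic greedy gives a $1/17$-approximation, and a $1/9$-approximation if attendance probabilities are known (Theorem 1). To our knowledge, this is the first constant-factor guarantee for the dynamic models of [27, 28].

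2. For $D\ge1$, mixing greedy stages with a fixed interview plan gives ratio $\frac1{60}(\gamma^2/28\Delta)^D$ in polynomial time. Here $\Delta$ bounds the number of informative edges of one class leaving a node. The dependence on $\Delta$ disappears if each intervention has room for $12D$ people, or if we allow the exponent of the running time to be $O(D)$ (Theorem 2).

3. Under Gap-ETH, polynomial time algorithms must lose $2^{\Omega(D)}$, even when $\gamma=\Delta=1$ (Theorem 3). Hence, for constant $\gamma$ and $\Delta$, the optimal polynomial time ratio is $2^{-\Theta(D)}$.

Two ideas drive the upper bounds. A resampling argument bounds the value of any policy using only the probabilities with which it invites each node. A *cloning* lemma then shows that our own interviews let us imitate any competing policy under the true parameters, without identifying those parameters. Greedy does at least as well as this imitation, so the algorithm never has to carry it out.

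## 2. DYNAMIC INFLUENCE MAXIMIZATION

**Problem overview:** The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. There are $T$ stages, held at integer times $1\le\tau_1<\dots<\tau_T\le H$, where $H$ is the deadline. In each stage the influencer invites a set of at most $K\le n$ nodes. A node may be invited in several stages. Node $v$ attends stage $t$ if it is invited and its attendance bit $A_{v,t}$ equals 1. This bit has mean $q_v\ge\gamma>0$.

**Influence model:** Each edge $e$ has a random delay $\delta_e\in\{1,\dots,H,\infty\}$. A node that attends stage $t$ is influenced by time $\tau_t$. If $v$ is influenced at time $\tau$, then each out-neighbor $z$ is influenced by time $\tau+\delta_{vz}$.

A *schedule* $S$ is a set of invitations $(v,t)$. Let $f(S)$ be the number of nodes that it influences by time $H$. For fixed delays and attendance bits, $f$ is a coverage function, so it is monotone and submodular.

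**Observation model:** Each edge also carries a *signal* $Y_e$ from a finite alphabet, which may be correlated with $\delta_e$ in any way. After a stage, the influencer sees who attended and the signals on all edges leaving the attendees. For given parameters, the pairs $(Y_e,\delta_e)$ and the bits $A_{v,t}$ are mutually independent. A *policy* chooses invitations from past observations, possibly at random.

**Example 1:** In [27], an edge draws a probability $p_e$ from the prior of its type, and influence is attempted repeatedly with that probability. Thus $\delta_e$ is geometric given $p_e$, and $Y_e$ is the quantile bin of $p_e$. In [28], $Y_e$ says whether the edge exists. The independent cascade model [18] with myopic feedback has $Y_e=\delta_e\in\{1,\infty\}$ and $H=\tau_T+n$.

## 3. UNCERTAINTY

The parameters are given by an unknown *scenario* $\theta$ from a finite list $\mathcal P$. A scenario specifies the law of every pair $(Y_e,\delta_e)$ and the attendance probabilities. Interval uncertainty over a fixed number of edge types reduces to a polynomial-size list by the discretization in [27].

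We assume that attendance is either *known*, meaning that no $q_v$ depends on $\theta$, or *shared*, meaning that $q_v=q(\theta)$ for all $v$. The input size $|I|$ counts the probability tables of all scenarios, with $H$ and $\lceil1/\gamma\rceil$ written in unary.

**Feedback dimension:** An edge is *neutral* if the law of its signal is the same in every scenario. The remaining edges are partitioned into classes $j=1,\dots,d$. In each scenario, all signals of class $j$ have a common law on $D_j+1\ge2$ symbols. The feedback dimension is
$$D=\sum_jD_j .$$
Delays may depend on the scenario and on the edge without restriction. Let $a_{vj}$ be the number of class-$j$ edges leaving $v$, and let $\Delta=\max_{v,j}a_{vj}$.

**Example 2:** A quantile bin has the same law whatever the center of the prior, so the model of [27] has $D=0$. Suppose instead that participants give a yes/no report on each tie, with one unknown rate for strong ties and another for weak ties. Then $D=2$, and the reports reveal information about $\theta$.

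**Objective formalization:** Let $g_\theta(\pi)$ be the expected number of nodes that policy $\pi$ influences in scenario $\theta$. The payoff is $g_\theta(\pi)/\beta_\theta$ for given normalizers $\beta_\theta\in[\gamma,n]$. Taking $\beta_\theta=1$ gives raw influence. Taking the value of greedy under $\theta$ gives the ratio objective of [27].

DEFINITION 1. *A policy is an $\alpha$-best response to a prior on $\mathcal P$ if its expected payoff is at least $\alpha$ times that of every policy. A policy $\pi$ is $\alpha$-robust if*
$$\min_\theta \frac{g_\theta(\pi)}{\beta_\theta}\ \ge\ \alpha\,\max_{\pi'}\min_\theta\frac{g_\theta(\pi')}{\beta_\theta}.$$

For best responses, we absorb the factors $1/\beta_\theta$ into the prior and renormalize. The objective then becomes $W(\pi)=\mathbb E_{\theta\sim y}\,g_\theta(\pi)$ for a distribution $y$. Our algorithms are randomized and succeed with high probability. Running times include the execution of the returned policy.

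## 4. RELATED WORK

Three lines of work are relevant. The first is adaptive influence maximization with known parameters, introduced by Golovin and Krause [15]. For myopic feedback without a deadline, Peng and Chen [23] proved the first constant ratio, building on [4]. D'Angelo, Poddar and Vinci [8] improved it to $1-e^{-1/2}$. In that setting their constants are better than ours. For time-constrained seeding with cascade feedback, Tong et al. [25] give hardness results and a lower bound on the adaptivity gap.

Our Lemma 1 compares a policy with independent sampling from its invitation probabilities. Asadpour and Nazerzadeh [1] did this for independent items, and de Azevedo and Hennebelle [10] do it for full-adoption feedback. Ghost copies of a seed's edges come from [23], and resampling along a decision tree appears in [21]. We add a rule for deciding where to stop resampling, which is what handles the deadline.

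The second line concerns unknown parameters. Robust influence maximization [17, 7] selects a single seed set. Bandit algorithms [26] have additive regret over many campaigns. Guha and Munagala [16] approximate optimal Bayesian learning policies when the arms are independent, whereas here one parameter couples all the nodes. Tang [24] allows dependent items, but uses a nonadaptive policy, and such policies lose a polynomial factor in our model (Proposition 1). We know of no earlier constant-factor comparison with the best learning policy for influence maximization.

The third line supplies tools. Our cloning lemma is related to sample amplification [2, 3], which enlarges a data set with small error in total variation. We need a pointwise multiplicative bound, because a policy may earn most of its value on rare events. The calculation uses the uniform mixture from universal coding [9]. Our interview plan is a D-optimal design found by local search, as in [19]. The greedy analysis follows [13], the thinning argument adapts [12], and the passage from best responses to robust policies is standard [14, 6].

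## 5. A GUARANTEE FOR DYNAMIC GREEDY

We first develop tools that hold for every $D$, and then apply them to $D=0$.

Fix a scenario $\theta$, a policy $\pi$ and a target node $u$. Let $x^\theta_{v,t}$ be the probability that $\pi$ invites $v$ in stage $t$. The *deadline* of $v$ is
$$L(v)=H-\operatorname{dist}(v,u),$$
where distance is total delay. An invitation $(v,t)$ influences $u$ exactly when $A_{v,t}=1$ and $\tau_t\le L(v)$. Define
$$X^u_t=\sum_v x^\theta_{v,t}\,A_{v,t}\,\mathbf 1[\tau_t\le L(v)],\qquad \rho=1+\frac{2e}{e-1}<4.17 .$$

LEMMA 1. *Let $S_x$ contain each $(v,t)$ independently with probability $x^\theta_{v,t}$. In scenario $\theta$,*
$$\Pr[\pi\text{ influences }u]\le\rho\,\Pr[S_x\text{ influences }u]\le\rho\;\mathbb E\min\Big(1,\sum_tX^u_t\Big).$$

PROOF. The second inequality is a union bound given the delays and attendance bits. We prove the first.

Let $\omega$ denote the signals and delays. Call the part of $\omega$ on the edges leaving $v$ the *block* of $v$. Order pairs (deadline, node) by decreasing deadline, breaking ties by a fixed order on $V$. This orders the nodes for each $\omega$. Put
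$$z_v(\ell)=1-\prod_{t:\tau_t\le\ell}(1-x^\theta_{v,t}q_v),\qquad \Psi(\omega)=\prod_v\big(1-z_v(L(v))\big).$$
Let $\Psi_v(\omega)$ be the same product restricted to the nodes ahead of $v$. Then $\mathbb E[1-\Psi]=\Pr[S_x\text{ influences }u]$, and telescoping gives
$$\sum_vz_v(L(v))\,\Psi_v=1-\Psi. \tag{1}$$
Also, for every fixed $\ell$,
$$\Pr[v\text{ attends by time }\ell\text{ under }\pi]\le\min\Big(1,\sum_{t:\tau_t\le\ell}x^\theta_{v,t}q_v\Big)\le\frac e{e-1}\,z_v(\ell). \tag{2}$$

*Hybrids.* Run $\pi$ on $\omega$. List the attendees $v_1,v_2,\dots$ in order of first attendance, and let $t_i$ be the stage at which $v_i$ first attends. Draw an independent copy $\omega'$. Obtain $\omega^i$ from $\omega$ by replacing the blocks of $v_1,\dots,v_i$ with their blocks in $\omega'$.

Condition on the attendance bits, the coins of $\pi$, and the blocks of $v_1,\dots,v_{i-1}$ in $\omega$. This determines whether $v_i$ exists, and it determines $(v_i,t_i)$. Under this conditioning, each of $\omega^{i-1}$ and $\omega^i$ has the original law of $\omega$.

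*Where to stop resampling.* Write $L$ for deadlines in $\omega$. Define $L'(u)=H$, and for $v\ne u$ define
$$L'(v)=\max_{(v,z)\in E}\big(L(z)-\delta'_{vz}\big).$$
Let $\bar L=\max(L,L')$, and call an index $i$ *timely* if $\bar L(v_i)\ge\tau_{t_i}$.

Suppose that $\pi$ influences $u$. Then a timely index exists. Choose the timely $i$ whose pair $(\bar L(v_i),v_i)$ comes first, and put $\ell=\bar L(v_i)$. For every $h<i$, the pair $(\bar L(v_h),v_h)$ comes after $(\ell,v_i)$. For timely $h$ this is the choice of $i$. For other $h$ we have $\bar L(v_h)<\tau_{t_h}\le\tau_{t_i}\le\ell$.

Set $\tilde\omega=\omega^{i-1}$ if $L(v_i)=\ell$, and set $\tilde\omega=\omega^i$ otherwise. Let $J$ be the set of nodes whose blocks were replaced, and let $\tilde L$ denote deadlines in $\tilde\omega$. Let $L^\circ$ equal $L'$ on $J$ and $L$ elsewhere. We claim that for $k=H,H-1,\dots,\ell$,
$$\tilde L(v)=k\iff L^\circ(v)=k. \tag{3}$$
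For $k=H$, both sides hold only for $v=u$. Now assume (3) at all levels above $k$. Nodes of $J$ have $\bar L\le\ell$, so $\tilde L$ and $L$ have the same level sets above $k$. For $v\ne u$,
$$\tilde L(v)=\max_{(v,z)\in E}\big(\tilde L(z)-\tilde\delta_{vz}\big),\qquad L^\circ(v)=\max_{(v,z)\in E}\big(L(z)-\tilde\delta_{vz}\big).$$
Delays are at least 1, so any term of value at least $k$ comes from a node $z$ above level $k$. These terms are the same in both maxima, which proves (3).

By (3), $\tilde L(v_i)=\ell\ge\tau_{t_i}$. Moreover, a node ahead of $v_i$ in $\tilde\omega$ cannot lie in $J$, so it has the same deadline in $\tilde\omega$ as in $\omega$. Therefore $\Psi(\omega)\le\Psi_{v_i}(\tilde\omega)$.

*Summation.* We have shown that, for every outcome,
$$\Psi(\omega)\,\mathbf 1[\pi\text{ influences }u]\le\sum_i\ \sum_{h\in\{i-1,i\}}\mathbf 1[\tau_{t_i}\le L_{\omega^h}(v_i)]\,\Psi_{v_i}(\omega^h).$$
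Each hybrid in the $i$th term has the law of $\omega$ and is independent of $(v_i,t_i)$. By (2) and (1), the right side therefore has expectation at most $\frac{2e}{e-1}\mathbb E[1-\Psi]$. Finally, $\mathbf 1[\pi\text{ influences }u]\le(1-\Psi)+\Psi\,\mathbf 1[\pi\text{ influences }u]$. $\square$

Lemma 1 leaves one obstacle: the probabilities $x^\theta$ depend on the unknown scenario. The next lemma produces a substitute for them.

Consider sources indexed by $j$, where source $j$ emits independent symbols from an unknown law $\mu_j$ on $D_j+1$ symbols. We hold a sample of size $s_j$ from source $j$, with histogram $h_j$. Let $p_j$ be the law of that histogram, and define
$$\kappa_j=\frac{p_j(h_j)}{\|p_j\|_2^2}.$$
Note that $\mathbb E\kappa_j=1$ when the sample is drawn from $\mu_j$. *Laplace's rule* extends a sample one symbol at a time. It picks each symbol with probability proportional to one plus its count so far, and so does not use $\mu_j$.

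LEMMA 2 (Cloning). *Suppose that a randomized procedure adaptively requests symbols, and that its numbers of requests $N_j$ always satisfy*
$$\prod_j\big(s_j+\max(s_j,N_j)+1\big)^{D_j}\le B.$$
*Answer the requests by Laplace's rule. Then every outcome has at least $c$ times the probability that it has with fresh symbols from the true sources, where*
$$c=\frac1B\prod_j(s_j+1)^{D_j}\kappa_j .$$
*Moreover, $c\le1$.*

PROOF. Consider one source and drop its index. Let $P_\ell$ be the law of the histogram of $\ell$ symbols. Let $\lambda$ be the law of sequences generated by Laplace's rule from an empty sample. Under $\lambda$, the $\binom{\ell+D}{D}$ histograms of length $\ell$ are equally likely, and so are the sequences with a given histogram. Hence a sequence $w$ of length $\ell$ satisfies
$$\frac{\mu(w)}{\lambda(w)}=\binom{\ell+D}{D}P_\ell(\operatorname{hist}w).$$
Let $w$ be our sample, and let $w'$ be a continuation of length $N\ge s$ with $\mu(ww')>0$. Then
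$$\frac{\lambda(w'\mid w)}{\mu(w')}=\frac{\binom{s+D}{D}\,P_s(h)}{\binom{s+N+D}{D}\,P_{s+N}(\operatorname{hist}ww')}\ \ge\ \Big(\frac{s+1}{s+N+1}\Big)^{D}\kappa .$$
The inequality uses $P_{s+N}=P_s*P_s*P_{N-s}$, whose entries are at most $\|P_s\|_2^2$ by Cauchy–Schwarz. If $N<s$, extend $w'$ to length $s$ in all possible ways and sum. This gives the same bound with $N$ replaced by $s$.

Now fix the coins of the procedure. Under either method of answering, the probability of a transcript is the product over sources of the probability of the symbols drawn from that source. Multiplying the bounds proves the first claim. Summing over all outcomes gives $c\le1$. $\square$

Algorithm 1 is the policy that we analyze. With $p=0$, it is the dynamic greedy oracle of [27], where conditioning on observations means the full Bayesian update. Section 6 uses $p=1/2$.

---
**Algorithm 1** Greedy with exploration

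Input: a prior $y$, a probability $p\in\{0,\frac12\}$, and $K$-element sets $Z_1,\dots,Z_T$.

For each stage $t=1,\dots,T$:

1. Build a batch $\hat S_t$ of $K$ distinct nodes, one at a time. Each step adds the node whose invitation has the largest expected marginal gain in $f$, given the earlier invitations, the batch so far and all past observations.
2. With probability $p$, independently, *explore* by inviting $Z_t$. Otherwise invite $\hat S_t$.
3. Update the posterior on $\theta$.
---

Write $\mathrm{ALG}$ for the value of $W$ on this policy. From now on, $\theta\sim y$, and $X^u_t$ is evaluated on the delays and attendance bits that Algorithm 1 faces.

LEMMA 3. *For each $t$, let $\tilde x_t\in\mathbb R^V_{\ge0}$ be determined by the history of Algorithm 1 before stage $t$, with $\sum_v\tilde x_{v,t}\le K$. Let $c_t\ge0$ be random variables such that $\tilde x_{v,t}\ge c_tx^\theta_{v,t}$ for all $v$. Then*
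$$\sum_u\mathbb E\min\Big(1,\sum_tc_tX^u_t\Big)\le\frac2{1-p}\,\mathrm{ALG}.$$

PROOF. Let $\Gamma_t$ be the expected gain of adding $\hat S_t$ to the invitations made before stage $t$, and let $\Gamma=\sum_t\Gamma_t$. The exploration coin is independent, so $\mathrm{ALG}\ge(1-p)\Gamma$.

Let $S^+$ be the actual schedule together with all the batches $\hat S_t$, whether or not they were used. Submodularity gives
$$\mathbb Ef(S^+)\le\mathrm{ALG}+p\Gamma\le\frac{\mathrm{ALG}}{1-p}.$$
Given the history, each of the $K$ greedy steps in stage $t$ gains at least as much in expectation as any invitation $(v,t)$ would gain over $S^+$. Thus
$$\Gamma_t\ge\mathbb E\sum_v\tilde x_{v,t}\big(f(S^+\cup\{(v,t)\})-f(S^+)\big)\ge\sum_u\mathbb E\big[c_tX^u_t\,\mathbf 1[S^+\text{ misses }u]\big].$$
The left side of the lemma is therefore at most $\mathbb Ef(S^+)+\Gamma$. $\square$

LEMMA 4. *Let $X_t\ge0$ and $c_t\in[0,1]$ be random variables. If each $c_t$ has mean at least $\bar c$ and is independent of $(X_{t'})_{t'\ge t}$, then*
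$$\mathbb E\min\Big(1,\sum_tc_tX_t\Big)\ge\bar c\;\mathbb E\min\Big(1,\sum_tX_t\Big).$$

PROOF. Put $\xi_t=\min(1,\sum_{t'\ge t}X_{t'})-\min(1,\sum_{t'>t}X_{t'})$. Then $0\le\xi_t\le X_t$ and $\sum_t\xi_t=\min(1,\sum_tX_t)$. Hence $\sum_tc_t\xi_t\le\min(1,\sum_tc_tX_t)$. Since $c_t$ is independent of $\xi_t$, taking expectations finishes the proof. $\square$

**Computation and robustness:** The posterior on $\mathcal P$ is explicit. Given $\theta$ and the observations, the delays and the unread attendance bits are independent and easy to sample. Marginal gains are at most $n$, and every policy we construct has $g_\theta\ge\gamma$. Thus polynomially many simulations implement Algorithm 1 with an arbitrarily small constant relative loss in Lemma 3.

To obtain a robust policy, let the adversary run multiplicative weights over $\mathcal P$ against our $\alpha$-best responses [14, 6]. Payoffs lie in $[\gamma/n,n/\gamma]$. After $O((n/\gamma)^4\epsilon^{-2}\log|\mathcal P|)$ rounds with estimated payoffs, the average regret is at most $\epsilon\gamma/n$. The uniform mixture of our responses then has worst-case payoff at least $1-\epsilon$ times their average payoff against the adversary's priors. That average is at least $\alpha$ times the minimax value, so the mixture is $(1-\epsilon)\alpha$-robust.

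The constants in Theorems 1 and 2 leave room for both losses. In their proofs, we therefore treat only best responses with exact expectations.

THEOREM 1. *Suppose that $D=0$. Dynamic greedy is a $\frac1{17}$-best response to every prior, and a $\frac1{17}$-robust policy can be computed in polynomial time. With known attendance, both ratios improve to $\frac19$.*

PROOF. Fix a competing policy $\pi$. With known attendance, the law of its observations does not depend on $\theta$, so neither does $x^\theta$. Lemmas 1 and 3, with $\tilde x=x^\theta$ and $c_t=1$, give $W(\pi)\le2\rho\,\mathrm{ALG}$. Here $2\rho<8.4$.

With shared attendance, greedy has seen $R=K(t-1)$ attendance bits before stage $t$. Simulate $\pi$ through its choice at stage $t$. Draw edge signals from their known laws, and draw attendance bits by Laplace's rule from those $R$ bits. Let $\tilde x_t$ be the resulting invitation probabilities. The simulation requests at most $R$ bits, so Lemma 2 with $B=2(R+1)$ gives $\tilde x_t\ge c_tx^\theta_t$ for $c_t=\kappa/2\le1$.

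Given $\theta$, every invitation reads a new bit with mean $q(\theta)$. The $R$ observed bits are therefore i.i.d., and they are independent of all edge data and of the bits of stages $t,\dots,T$. Lemma 4 applies for each $\theta$ with $\bar c=1/2$. Lemmas 1 and 3 now give $W(\pi)\le4\rho\,\mathrm{ALG}$, and $4\rho<16.7$. $\square$

Theorem 2 of [27] says that a double oracle algorithm with an $\alpha$-approximate influencer oracle and an exact adversary oracle returns, on termination, an $\alpha$-approximate minimax strategy. This yields:

COROLLARY 1. *In the dynamic model of [27], DOSIM with exactly evaluated expectations returns, on termination, a policy that is $\frac1{17}$-robust over its parameter grid.*

Lemma 1 also bounds the adaptivity gap for a known scenario by $\rho$. Indeed, pipage rounding [5] turns $S_x$ into a fixed schedule with at most $K$ invitations per stage and no smaller expected influence.

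## 6. LEARNING DURING THE CAMPAIGN

A single learnable parameter already defeats greedy.

PROPOSITION 1. *There are instances with $D=1$ on which every mixture of fixed schedules and dynamic greedy policies is only $O(n^{-1/2})$-robust.*

PROOF. Take scenarios $1,\dots,M$, with $K=1$, $T=2$, $\tau_t=t$, $H=3$ and $q_v=\beta_\theta=1$. The graph has an audience of $2M^2$ nodes, one *gate* per scenario, and a *hub*. The gates and the hub each have edges to the whole audience. The edges of gate $i$ have constant signals. Their delay is 1 in scenario $i$ and $\infty$ otherwise. The edges of the hub have infinite delay and binary signals of mean $\theta/M$.

By Chebyshev's inequality, inviting the hub identifies $\theta$ with probability at least $1/2$. Following up with the indicated gate gives expected influence at least $M^2$ in every scenario.

Against any prior, greedy starts with a gate and learns nothing. Its influence, averaged uniformly over scenarios, is at most $2+2\cdot2M^2/M=4M+2$. The same bound holds for fixed schedules, and hence for mixtures. $\square$

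We now assume $D\ge1$ and choose the exploration sets $Z_t$. They must supply enough data to clone a competitor whose choice of interviews we do not know.

Fix a pseudocount $b\in\{1,\Delta\}$. For $Q\subseteq V$, define
$$n_j(Q)=\sum_{v\in Q}a_{vj},\qquad \sigma_Q(v)=\sum_j\frac{D_j\,a_{vj}}{b+n_j(Q)} .$$
The score $\sigma_Q(v)$ measures how much an interview with $v$ would add to the data in $Q$.

LEMMA 5. *For every $r\ge1$, we can find in polynomial time a set $Q_r$ of $\min(r,n)$ nodes with the following property. If $b=\Delta$ or $r>3D$, then $\sigma_{Q_r}(v)\le3D/r$ for all $v\notin Q_r$.*

PROOF. If $r\ge n$, take $V$. Otherwise start from any $r$ nodes, and swap one node for another while this raises $\sum_jD_j\log_2(b+n_j(Q))$ by more than $1/r$. There are at most $rD\log_2(b+m)$ swaps.

For the final set $Q$, write $\alpha_{vj}=a_{vj}/(b+n_j(Q))$. The scores of the members of $Q$ sum to at most $D$, so some $z\in Q$ has $\sigma_Q(z)\le D/r$. Under either hypothesis, $\alpha_{zj}\le1/2$ for all $j$. Swapping $z$ for $v\notin Q$ gains at most $1/r$, so
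$$\frac1r\ge\sum_jD_j\log_2(1-\alpha_{zj}+\alpha_{vj})\ge\sum_jD_j\log_2\big((1-\alpha_{zj})(1+\alpha_{vj})\big)\ge-2\sigma_Q(z)+\sum_jD_j\min(1,\alpha_{vj}).$$
Thus $\sum_jD_j\min(1,\alpha_{vj})\le3D/r$. Under either hypothesis, every $\alpha_{vj}$ is at most 1, so this sum equals $\sigma_Q(v)$. $\square$

**The interview plan:** List the nodes of $Q_1,Q_2,Q_4,\dots$ in order, deleting repeats, until all of $V$ has appeared. Let $Z_t$ be the $t$th group of $K$ entries. If the list runs out, complete $Z_t$ with arbitrary other nodes. Write $Z_{<t}=\bigcup_{t'<t}Z_{t'}$. We run Algorithm 1 with these sets and $p=1/2$.

When $b=1$, call stage $t$ *early* if $0<K(t-1)<12D$. When we take $b=\Delta$, no stage is called early. Put
$$C_b=(28b/\gamma^2)^D .$$

LEMMA 6. *Fix a policy $\pi$ and a stage $t$ that is not early. There are $\tilde x_t$ and $c_t\in[0,1]$ satisfying the hypotheses of Lemma 3 such that, given any $\theta$:*

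1. *$\mathbb Ec_t\ge1/(2C_b)$;*
2. *$c_t$ is independent of the data on edges not leaving $Z_{<t}$, together with the attendance bits of stages $t,\dots,T$.*

PROOF. For $t=1$, the vector $x^\theta_1$ does not depend on $\theta$, and we take $c_1=1$.

Otherwise let $R=K(t-1)$, and let $r$ be the largest power of two with $2r-1\le R$. Then $R<4r$, so the bound of Lemma 5 holds for $Q=Q_r$. Also, every $v\in Q$ has its place in the list at a stage before $t$. Write $n_j=n_j(Q)$.

*The sample.* For $v\in Q$, let $I_v$ indicate that the algorithm explored at the stage where $v$ is listed and that $v$ attended then. As the sample for class $j$, use the class-$j$ signals leaving the nodes with $I_v=1$. Its size is $s_j=\sum_{v\in Q}a_{vj}I_v$. With shared attendance, use the $R$ observed attendance bits as the sample for an additional binary source, numbered 0. With known attendance, put $\kappa_0=1$. Products over $j$ below range over $1,\dots,d$.

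*The simulation.* Simulate $\pi$ through its choice at stage $t$. Draw from known laws where these are available, and use Laplace's rule otherwise. Let $\tilde x_t$ be the resulting invitation probabilities.

In any simulated run, the set $O$ of attendees before stage $t$ has size at most $R$. The number of class-$j$ requests satisfies $N_j\le n_j+\sum_{v\in O\setminus Q}a_{vj}$. Therefore
$$s_j+\max(s_j,N_j)+1\le(b+n_j)\Big(2+\sum_{v\in O\setminus Q}\frac{a_{vj}}{b+n_j}\Big).$$
The weighted AM–GM inequality and Lemma 5 give
$$\prod_j\Big(2+\sum_{v\in O\setminus Q}\frac{a_{vj}}{b+n_j}\Big)^{D_j}\le\Big(2+\frac1D\sum_{v\in O\setminus Q}\sigma_Q(v)\Big)^D\le\Big(2+\frac{3R}r\Big)^D\le14^D .$$
Source 0, if present, contributes a factor of at most $2(R+1)$ to $B$. By Lemma 2, we may take
$$c_t=\frac{\kappa_0}{2\cdot14^D}\prod_j\Big(\frac{s_j+1}{b+n_j}\Big)^{D_j}\kappa_j\ \le 1.$$

*Independence.* Fix $\theta$. With known attendance, $c_t$ depends only on the exploration coins, on fixed bits $A_{v,t'}$ with $t'<t$, and on signals leaving $Q$. With shared attendance, it depends on the coins, the sequence of $R$ observed bits, and those signals. That sequence is i.i.d. and independent of the coins, all edge data and all later bits. Since $Q\subseteq Z_{<t}$, part 2 follows.

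*The mean.* In both cases, $\kappa_0$ and the indicators $I_v$ are jointly independent of the edge signals. Conditional on them, $\kappa_1,\dots,\kappa_d$ are independent with mean 1. Using $s_j+1\ge(b+s_j)/b$, we get
$$\mathbb Ec_t\ge\frac{\mathbb E\big[\kappa_0\prod_j(b+s_j)^{D_j}\big]}{2\,(14b)^D\prod_j(b+n_j)^{D_j}} .$$
Expand $\prod_j(b+s_j)^{D_j}$ as a polynomial in the $I_v$. Its coefficients are nonnegative and sum to $\prod_j(b+n_j)^{D_j}$. Each monomial involves some number $k\le D$ of distinct nodes, and it equals 1 with probability at least $(\gamma/2)^k$.

It remains to bound the conditional mean of $\kappa_0$ on this event. With known attendance, it is 1. With shared attendance, $k$ specified bits among the $R$ equal 1, and the others remain i.i.d. Let $P_\ell$ denote the law $\operatorname{Bin}(\ell,q)$. The conditional mean is
$$\frac{\sum_iP_{R-k}(i)\,P_R(i+k)}{\|P_R\|_2^2}\ \ge\ \frac{q^k\,\|P_{R-k}\|_2^2}{\|P_R\|_2^2}\ \ge\ \gamma^k,$$
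because convolution with a probability distribution does not increase the 2-norm. Each monomial, multiplied by $\kappa_0$, thus has mean at least $(\gamma^2/2)^D$. This proves part 1. $\square$

The early stages contain fewer than $12D$ invitations in total. We can therefore afford to optimize for one invitation at a time.

LEMMA 7. *For an early stage $t$, we can compute in time $|I|^{O(D)}$ a policy $\pi_t$ such that, up to an arbitrarily small constant relative error, every policy $\pi$ satisfies*
$$\sum_u\mathbb EX^u_t\le12DK\,W(\pi_t).$$

PROOF. Let $g_\theta(v,t)$ be the expected influence of the single invitation $(v,t)$. Consider an auxiliary problem: run stages $1,\dots,t-1$, then name one node $v$ and receive $g_\theta(v,t)$. Let $U$ be its optimal value under $y$. Naming a uniformly random member of the stage-$t$ batch of $\pi$ shows that
$$\sum_u\mathbb EX^u_t=\mathbb E\sum_vx^\theta_{v,t}\,g_\theta(v,t)\le KU .$$

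For the auxiliary problem, a sufficient state consists of the stage, the set of past attendees, the numbers of invitations and attendances, and the histogram of each class. The state determines the posterior and the transition probabilities. There are fewer than $12D$ invitations and at most $2D$ histogram entries, so there are $|I|^{O(D)}$ states and actions. We estimate the values $g_\theta(v,t)\ge\gamma$ by simulation and solve the problem by backward induction. Let $\pi_t$ follow the optimal solution and then invite the named node $v$.

Number the at most $12D$ invitations of $\pi_t$ in order. Let $A_i$ be the attendance bit of invitation $i$. Let $F_i(\omega)$ count the nodes that this invitee can reach in time without using an edge that leaves an earlier attendee. Those earlier attendees' edges are the only ones read so far. So, for an independent copy $\omega'$ of the edge data in the same scenario,
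$$\mathbb E[A_iF_i(\omega')]=\mathbb E[A_iF_i(\omega)]\le W(\pi_t).$$

Now $U$ is the expected number of nodes that the final invitation influences when delays are taken from $\omega'$. For each such node, take a path to it from $v$ that arrives in time. Consider the last node on the path that ever attended, and let $i$ be the invitation at which it first attended. The rest of the path is counted by $A_iF_i(\omega')$. Hence $U\le12D\,W(\pi_t)$. $\square$

THEOREM 2. *Suppose that $D\ge1$. An $\alpha$-best response to any prior, and an $\alpha$-robust policy, can be computed*

1. *in polynomial time, with $\alpha=\frac1{60}\big(\frac{\gamma^2}{28\Delta}\big)^D$;*
2. *in polynomial time if $K\ge12D$, with $\alpha=\frac1{60}\big(\frac{\gamma^2}{28}\big)^D$;*
3. *in time $|I|^{O(D)}$ for all $K$ and $\Delta$, with $\alpha=\frac1{60}\big(\frac{\gamma^2}{28}\big)^D$.*

PROOF. Use $b=\Delta$ for part 1 and $b=1$ for parts 2 and 3. Only part 3 can have early stages. Return the best of Algorithm 1 and the policies $\pi_t$ for early $t$, and let $W^*\ge\mathrm{ALG}$ be its value.

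Fix a competing policy $\pi$ and a target $u$. Define $X^{u*}_t$ like $X^u_t$, but compute deadlines after deleting all edges that leave $Z_{<t}$. Then $X^{u*}_t\le X^u_t$.

Let $\mathcal B_u$ be the event that $L(z)\ge\tau_{t'}$ for some stage $t'$ and some $z\in Z_{t'}$. Suppose that $X^{u*}_t\ne X^u_t$. Then some path that reaches $u$ in time from stage $t$ passes through a node of $Z_{<t}$, so $\mathcal B_u$ occurs. Consequently,
$$\min\Big(1,\sum_tX^u_t\Big)\le\mathbf 1[\mathcal B_u]+\min\Big(1,\sum_{t\text{ not early}}X^{u*}_t\Big)+\sum_{t\text{ early}}X^u_t. \tag{4}$$
We bound the three terms in expectation, summed over $u$.

The event $\mathcal B_u$ depends only on the delays. When it occurs, the algorithm explores at stage $t'$ and $z$ attends with probability at least $\gamma/2$, in which case $u$ is influenced. The first term therefore contributes at most $(2/\gamma)\,\mathrm{ALG}$.

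For the second term, take $c_t$ from Lemma 6, and set $\tilde x_t=0$ and $c_t=0$ at early stages. The sets $Z_{<t}$ increase with $t$. So, given $\theta$, part 2 of Lemma 6 makes $c_t$ independent of $(X^{u*}_{t'})_{t'\ge t}$. Lemmas 4 and 3 bound the contribution by
$$2C_b\sum_u\mathbb E\min\Big(1,\sum_tc_tX^u_t\Big)\le8C_b\,\mathrm{ALG}.$$

There are fewer than $12D/K$ early stages. By Lemma 7, the third term contributes at most $144D^2W^*$.

Finally, $2/\gamma\le C_b/14$ and $D^2\le C_b/28$. Lemma 1 and (4) give
$$W(\pi)\le\rho\Big(\frac1{14}+8+\frac{144}{28}\Big)C_b\,W^*<56\,C_b\,W^* . \qquad\square$$

## 7. A MATCHING LOWER BOUND

We now show that the exponential dependence on $D$ cannot be avoided in polynomial time. We assume the randomized Gap Exponential Time Hypothesis [11, 20], in the bounded-occurrence form obtained by expander replacement [22].

**Gap-ETH:** There are constants $\lambda,\zeta_0>0$ and $C\ge1$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in at most $C$ clauses. No randomized algorithm with running time $O(2^{\lambda N})$ distinguishes satisfiable formulas from formulas in which every assignment violates at least $\zeta_0N$ clauses.

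THEOREM 3. *Assume Gap-ETH. For every $c\ge1$ there is an $\epsilon>0$ such that no algorithm with running time $|I|^c$ finds a $2^{-\epsilon D}$-robust policy on all instances with sufficiently large $D$. The same holds for $2^{-\epsilon D}$-best responses to the uniform prior. Both statements hold even when $T=2$ and $\gamma=\Delta=1$.*

PROOF. Given a formula, let $\mathcal U$ be the set of its variables and clauses, and let $D=|\mathcal U|$. Then $N\le D\le(C+1)N$. Each literal *covers* its variable and the clauses that contain it. If the formula is satisfiable, some $N$ literals cover $\mathcal U$.

In the other case, suppose that at most $N$ literals leave $k_1$ variables and $k_2$ clauses uncovered. At most $k_1$ variables have both of their literals chosen. Dropping one literal from each such pair and extending to an assignment violates at most $k_2+Ck_1$ clauses. Hence $k_1+k_2\ge\zeta D$ for a constant $\zeta\in(0,1/2]$.

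*The instance.* Let $s=\lfloor\eta D\rfloor$, where the constant $\eta\le1/5$ is chosen below. The scenarios are the $M=\binom Ds$ subsets $\theta\subseteq\mathcal U$ of size $s$. Set $K=N$, $T=2$, $\tau_t=t$, $H=3$ and $q_v=\beta_\theta=1$.

Create a node for each literal and for each $j\in\mathcal U$. A literal has an edge to every element $j$ that it covers. This edge has infinite delay, belongs to class $j$, and carries the signal $\mathbf 1[j\in\theta]$. The feedback dimension is thus $D$, and $\Delta=1$.

Add an audience of $M$ nodes and one gate per scenario, with edges from every gate to the whole audience. A gate's edges have constant signals. Their delay is 1 in the gate's own scenario and $\infty$ otherwise.

*The two cases.* If the formula is satisfiable, inviting a cover in stage 1 reveals $\theta$. Inviting the correct gate in stage 2 then influences at least $M$ nodes in every scenario.

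Otherwise, consider any deterministic policy. In stage 1 it sees only the intersection of $\theta$ with a fixed set of size at most $D'=\lfloor(1-\zeta)D\rfloor$. For large $D$ we have $s\le D'/2$, so the number of possible observations is at most
$$(s+1)\binom{D'}s\le(s+1)(1-\zeta)^sM .$$
The correct gate is invited in stage 1 for at most $K$ scenarios, and in stage 2 for at most $K$ scenarios per observation. Since $M\ge2^s$, the influence averaged over scenarios is at most
$$2K+K+K(s+1)(1-\zeta)^sM\le K(s+4)\,2^{-\zeta s}M .$$
This bound extends to randomized policies by averaging.

*Distinguishing the cases.* Put $\epsilon=\zeta\eta/2$. In the satisfiable case, either assumed guarantee produces a policy with average influence at least $2^{-\epsilon D}M$. In the other case, every policy has average influence $o(2^{-\epsilon D}M)$. Polynomially many simulations of the returned policy, in $M$ and $D$, tell these apart.

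The total time is $(MD)^{O(c)}=2^{O(c\,h(\eta)N)}$, where $h$ is the binary entropy. For small enough $\eta$, this contradicts Gap-ETH. $\square$

## 8. CONCLUSION

With feedback limited to participants' outgoing edges and attendance bounded away from zero, a fixed number of learnable parameters permits a constant-factor approximation to the best learning policy. The greedy oracle already used in DOSIM achieves a constant ratio in its original model. Informative feedback calls for deliberate exploration, and a plan fixed in advance handles all but the first $O(D)$ invitations. For constant $\gamma$ and $\Delta$, the resulting loss of $2^{\Theta(D)}$ is optimal in polynomial time under Gap-ETH.

We have not optimized the constants. The lower bound uses a general list of scenarios rather than a box of intervals, and it does not rule out a ratio independent of $D$ when the exponent of the running time may grow with $D$. That question remains open, as does learning from observed cascades.
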